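# Minimax Optimization with One Quantum Player

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum zeroth-order methods for convex-concave minimax problems query both players' variables in superposition. We ask how much of their advantage remains when one player's variable $\mathbf y\in\mathbb R^n$ must stay classical. Gradient estimation then finds an $\epsilon$-saddle point with $\tilde{\mathcal O}(n\epsilon^{-1})$ function value queries, which is no better than the classical rate when the players have equal dimensions. For objectives with Lipschitz gradient and Hessian, we give a Hessian-aware method that uses $\tilde{\mathcal O}(n\epsilon^{-1/2}+\epsilon^{-1})$ queries. We also prove a lower bound of $\tilde\Omega(n\epsilon^{-1/2})$ for large $n$, which holds even if the quantum player is absent. In high dimension, the whole game therefore costs as much as the classical player's own maximization problem, up to logarithmic factors. The method rests on two facts. The mixed block of the Hessian is as cheap as one gradient in $\mathbf y$, and convexity bounds the error of linearizing the coupling by a quantity that the quantum player can evaluate.

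## 1 Introduction

This paper studies the unconstrained problem

$$\min_{\mathbf x\in\mathbb R^m}\max_{\mathbf y\in\mathbb R^n}h(\mathbf x,\mathbf y),\tag{1}$$

where $h$ is smooth and convex-concave and only its values are available. The best known classical rate that is linear in the dimension is $\mathcal O((m+n)\epsilon^{-1})$ [3, 4].

Liu, Wan, Zhang, Sun and Lui [1] showed that a quantum evaluation oracle improves this rate. They obtain a gradient from $\tilde{\mathcal O}(1)$ queries by Jordan's algorithm [2], and a Hessian from $\tilde{\mathcal O}(d)$ queries, where $d=m+n$. Reusing the Hessian gives $\tilde{\mathcal O}(d+d^{2/3}\epsilon^{-2/3})$ queries in total.

Their oracle treats $(\mathbf x,\mathbf y)$ as a single quantum register. However, the two variables belong to different players and need not be accessible in the same way. For example, $\mathbf x$ may be the input of a circuit while $\mathbf y$ is a classical setting of the device that runs it. This suggests the following question.

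*How many queries does problem (1) require if only one player's variable can be put in superposition?*

In this model $\nabla_{\mathbf x}h$ costs $\tilde{\mathcal O}(1)$ queries and $\nabla_{\mathbf y}h$ costs $n+1$. First-order methods need $\Omega(\epsilon^{-1})$ iterations because of the coupling between the players [6]. The extragradient method [5] thus spends $\tilde{\mathcal O}(n\epsilon^{-1})$ queries, and for $m=n$ the quantum player appears to bring no benefit. Estimating full Hessians is expensive too, since the block $\nabla^2_{\mathbf{yy}}h$ alone takes order $n^2$ queries.

We show that one quantum player removes the cost of the coupling. Our contributions are as follows.

- For convex-concave problems, we propose a mixed-Hessian method with query complexity $\tilde{\mathcal O}(n\epsilon^{-1/2}+\epsilon^{-1})$ (Theorem 4.5). The dimension $m$ and the norm of the coupling appear only in logarithms. This improves on the earlier bounds in Table 1 whenever $n\gg\epsilon^{-1/2}$.
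- For $\mu$-strongly-convex-$\mu$-strongly-concave problems, we obtain $\tilde{\mathcal O}(n\mu^{-1/2}+\mu^{-1})$ in place of $\tilde{\mathcal O}(n\mu^{-1})$ (Theorem 4.6).
- We prove that $\tilde\Omega(n\epsilon^{-1/2})$ queries are necessary for large $n$ (Theorem 5.1), so the method is nearly optimal.

**Table 1.** Function value queries for an $\epsilon$-saddle point, with smoothness constants and initial distance fixed.

| Methods | Oracle | Query complexity | Reference |
|---|---|---|---|
| ZOVIA | classical | $\mathcal O((m+n)\epsilon^{-1})$ | [3] |
| Extragradient | quantum in $\mathbf x$ | $\tilde{\mathcal O}(n\epsilon^{-1})$ | [5] with [2] |
| Nested cutting planes | quantum in $\mathbf x$ | $\tilde{\mathcal O}(n^2+n\epsilon^{-1/2})$ | [8] with [2] |
| Algorithm 4 | quantum in $\mathbf x$ | $\tilde{\mathcal O}(n\epsilon^{-1/2}+\epsilon^{-1})$ | Theorem 4.5 |
| Lower bound, large $n$ | quantum in $\mathbf x$ | $\tilde\Omega(n\epsilon^{-1/2})$ | Theorem 5.1 |

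The closest earlier work concerns classical mixed oracles, which return gradients for one player and values for the other [3, 7]. Those methods estimate the missing gradient and do not estimate the coupling. Our upper bounds hold for such oracles as well. Cutting-plane schemes [8, 9] suit small $n$, since they use about $n$ gradients in $\mathbf y$.

Mixed Hessians also appear in competitive gradient descent [10]. Faster rates than $\epsilon^{-1}$ are known when the full Hessian is available; see [11, 12] and their references. If the coupling is bilinear, it can simply be learned once. The difficulty addressed here is a nonlinear coupling, with no access to $\nabla^2_{\mathbf{yy}}h$.

## 2 Preliminaries

Write $\mathbf z=(\mathbf x,\mathbf y)$ and $\mathbf B(\mathbf x,\mathbf y)=\nabla^2_{\mathbf{xy}}h(\mathbf x,\mathbf y)\in\mathbb R^{m\times n}$. Norms are Euclidean or spectral.

**Assumption 2.1.** The function $h$ is convex in $\mathbf x$, concave in $\mathbf y$, and has a saddle point $\mathbf z^*$ with $\|\mathbf z^*\|\le R$.

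**Assumption 2.2.** The function $h$ is $C^2$, with $\|\nabla^2h\|\le L_1$, $\|\nabla^2_{\mathbf{xx}}h\|\le L_x\le L_1$ and $\|\nabla^2_{\mathbf{yy}}h\|\le L_y\le L_1$. Moreover,

$$\|\mathbf B(\mathbf x,\mathbf y)-\mathbf B(\mathbf x,\mathbf y')\|\le L_2\|\mathbf y-\mathbf y'\|\quad\text{for all }\mathbf x,\mathbf y,\mathbf y'.\tag{2}$$

Condition (2) is weaker than the Lipschitz Hessian assumed in [1]. All the constants are known to the algorithm.

**Definition 2.3.** A point $\hat{\mathbf z}$ is an $\epsilon$-saddle point if $\|\hat{\mathbf z}-\mathbf z^*\|\le3R$ and

$$\mathrm{Gap}(\hat{\mathbf z}):=\max_{\|\mathbf y-\mathbf y^*\|\le3R}h(\hat{\mathbf x},\mathbf y)-\min_{\|\mathbf x-\mathbf x^*\|\le3R}h(\mathbf x,\hat{\mathbf y})\le\epsilon .$$

**Definition 2.4 (One-Sided Quantum Evaluation Oracle).** A query consists of choosing a classical $\mathbf y$ and applying

$$\mathbf U_{h,\mathbf y}:|\mathbf x\rangle|v\rangle\mapsto|\mathbf x\rangle|v\oplus\tilde h(\mathbf x,\mathbf y)\rangle,\qquad|\tilde h-h|\le\epsilon_0 .$$

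Arbitrary quantum operations and measurements are allowed between queries.

This is the oracle of [1] with the $\mathbf y$ register measured before each call. As in [1], we count only queries.

Let $\Gamma$ be the sum of $m,n,L_1,L_2,R^{\pm1},\epsilon^{\pm1}$ and, when present, $\mu^{\pm1}$. A quantity is *polynomial* if it is at most $\Gamma^{\mathcal O(1)}$. The notation $\tilde{\mathcal O}$ hides powers of $\log(\Gamma/\delta)$, where $\delta$ is the failure probability. The upper bounds require only $\epsilon_0\le\Gamma^{-C}$ for a large absolute constant $C$. The lower bound holds for every $\epsilon_0$.

## 3 Gradient and Mixed Hessian Estimation via the One-Sided Oracle

The estimators below are direct adaptations of those in [1]. The first is Jordan's algorithm with $\mathbf y$ held fixed.

**Lemma 3.1.** *At any point of polynomial norm, $\nabla_{\mathbf x}h$ can be estimated to any inverse-polynomial accuracy, with probability $1-\delta$, using $\tilde{\mathcal O}(1)$ queries.*

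To estimate $\nabla_{\mathbf y}h$, we visit $n+1$ values of $\mathbf y$. Running Jordan's algorithm at each of them also yields the entire matrix $\mathbf B$.

**Algorithm 1** `MixedHessian`$(\mathbf x,\mathbf y,\tau)$

1. Set $\mathbf y_0=\mathbf y$ and $\mathbf y_j=\mathbf y+\tau\mathbf e_j$ for $j\in[n]$.
2. For $j=0,\dots,n$, query $h_j=\tilde h(\mathbf x,\mathbf y_j)$ and estimate $\mathbf g_j\approx\nabla_{\mathbf x}h(\mathbf x,\mathbf y_j)$ by Lemma 3.1.
3. Return the vector with entries $(h_j-h_0)/\tau$ and the matrix with columns $(\mathbf g_j-\mathbf g_0)/\tau$.

**Lemma 3.2.** *At any point of polynomial norm, Algorithm 1 with a suitable $\tau$ estimates $\nabla_{\mathbf y}h$ and $\mathbf B$ to any inverse-polynomial accuracy, with probability $1-\delta$, using $\tilde{\mathcal O}(n)$ queries. It suffices to know $\mathbf x$ to a sufficiently fine inverse-polynomial accuracy.*

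## 4 Speedups for Minimax Optimization with One Quantum Player

In Sections 4.1 and 4.2, $h$ is $1$-strongly convex in $\mathbf x$ and $1$-strongly concave in $\mathbf y$. Section 4.3 removes this restriction. Define

$$\mathbf x(\mathbf y)=\arg\min_{\mathbf x}h(\mathbf x,\mathbf y),\qquad\Phi(\mathbf y)=-h(\mathbf x(\mathbf y),\mathbf y).$$

The function $\Phi$ is $1$-strongly convex, with minimizer $\mathbf y^*$ and minimum $\Phi^*$. The map $\mathbf x(\cdot)$ is $L_1$-Lipschitz, so $\nabla\Phi(\mathbf y)=-\nabla_{\mathbf y}h(\mathbf x(\mathbf y),\mathbf y)$ is $(L_1+L_1^2)$-Lipschitz. The term $L_1^2$ comes from the coupling, and our aim is to avoid paying for it.

### 4.1 A Mixed-Hessian Model with Relative Error

Fix $\mathbf c\in\mathbb R^n$, and let

$$\mathbf x_c=\mathbf x(\mathbf c),\quad\mathbf r=\nabla_{\mathbf y}h(\mathbf x_c,\mathbf c),\quad\mathbf B=\mathbf B(\mathbf x_c,\mathbf c),\quad q(\boldsymbol\xi)=h(\mathbf x_c+\boldsymbol\xi,\mathbf c)-h(\mathbf x_c,\mathbf c).$$

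Gradients of $q$ cost $\tilde{\mathcal O}(1)$ queries, so our model keeps $q$ exactly.

Suppose $\mathbf x$ moves by $\boldsymbol\xi$ and $\mathbf y$ moves by $\mathbf s$. Even with a Lipschitz Hessian, Taylor's theorem charges order $\|\boldsymbol\xi\|^2\|\mathbf s\|$ for linearizing the coupling. This is too large, because the best response can move much farther than $\mathbf y$ does. The key lemma replaces this charge by a fraction of $q$ itself.

**Lemma 4.1.** *Let $e(\mathbf s)=\frac{L_y}2\|\mathbf s\|^2+72L_2^2\|\mathbf s\|^4$. For all $\boldsymbol\xi$ and $\mathbf s$,*

$$\Big|h(\mathbf x_c+\boldsymbol\xi,\mathbf c+\mathbf s)-h(\mathbf x_c,\mathbf c)-\langle\mathbf r,\mathbf s\rangle-\langle\boldsymbol\xi,\mathbf B\mathbf s\rangle-q(\boldsymbol\xi)\Big|\le\tfrac12q(\boldsymbol\xi)+e(\mathbf s).$$

The proof views the Bregman divergence in $\mathbf x$ as a function of $\mathbf y$. This function is smooth and nonnegative, so Glaeser's inequality [17] bounds its gradient by the square root of its value.

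We use the model to compute proximal points of $\Phi$. Set

$$M=2016L_2^2,\qquad\lambda=\max\{14L_y,M^{2/5}\}.$$

For a center $\mathbf w$, let

$$P(\mathbf y)=\Phi(\mathbf y)+\tfrac\lambda2\|\mathbf y-\mathbf w\|^2+\tfrac M4\|\mathbf y-\mathbf w\|^4 .$$

With $\mathbf g=\nabla P(\mathbf c)$ and $\chi(\mathbf s)=(\lambda+M\|\mathbf c-\mathbf w\|^2)\|\mathbf s\|^2+M\|\mathbf s\|^4$, define

$$\varphi(\mathbf s)=\max_{\boldsymbol\xi}\big\{-\langle\boldsymbol\xi,\mathbf B\mathbf s\rangle-\tfrac12q(\boldsymbol\xi)\big\},\qquad U(\mathbf s)=\langle\mathbf g,\mathbf s\rangle+\varphi(\mathbf s)+3\chi(\mathbf s).$$

**Lemma 4.2.** *The minimizer $\mathbf s^\circ$ of $U$ satisfies*

$$P(\mathbf c+\mathbf s^\circ)-\min P\le\tfrac{83}{84}\big(P(\mathbf c)-\min P\big).$$

The contraction is global and does not depend on $\|\mathbf B\|$. It is analogous to the convergence of damped Newton steps under a stable Hessian [16].

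The quantum player can find $\mathbf s^\circ$ alone. Let $\Psi$ be the convex conjugate of $3\chi$, which is a known function. Exchanging the minimum over $\mathbf s$ with the maximum over $\boldsymbol\xi$ gives

$$\mathbf x^\circ=\arg\min_{\mathbf x}\Big\{\tfrac12h(\mathbf x,\mathbf c)+\Psi\big(\mathbf B^\top(\mathbf x-\mathbf x_c)-\mathbf g\big)\Big\},\qquad\mathbf s^\circ=\nabla\Psi\big(\mathbf B^\top(\mathbf x^\circ-\mathbf x_c)-\mathbf g\big).\tag{3}$$

The exchange is valid because the expression is strongly convex in $\mathbf s$ and strongly concave in $\boldsymbol\xi$.

**Algorithm 2** `Prox`$(\mathbf w,\eta)$

Set $\mathbf c=\mathbf w$, repeat the following steps $\mathcal O(\log(\Gamma/\eta))$ times, and return $\mathbf c$.

1. Approximate $\mathbf x_c$ by accelerated gradient descent, using Lemma 3.1.
2. Estimate $\mathbf r$, and hence $\mathbf g$, together with $\mathbf B$ by Algorithm 1.
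3. Solve (3) approximately by the accelerated proximal gradient method, using Lemma 3.1.
4. Add the resulting estimate of $\mathbf s^\circ$ to $\mathbf c$.

**Lemma 4.3.** *Suppose $\|\mathbf w\|$ and $1/\eta$ are polynomial. With probability $1-\delta$, Algorithm 2 returns $\hat{\mathbf y}$ with $\|\nabla P(\hat{\mathbf y})\|\le\eta$, using $\tilde{\mathcal O}(n+\sqrt{L_x})$ queries.*

### 4.2 Acceleration

We accelerate these proximal steps within the Monteiro–Svaiter framework [13]. Higher-order proximal steps were studied by Nesterov [15]. The damping factor $\theta$, which avoids a line search, follows Carmon et al. [14].

**Algorithm 3** `Halve`$(\mathbf y_0)$

Set $a=\lambda^{-1/2}$, $K=\lceil22\sqrt\lambda\rceil$, $A=1$ and $\mathbf y=\mathbf v=\mathbf y_0$. While $A<6$, and for at most $K$ iterations, do the following. Then return $\mathbf y$.

1. Set $\mathbf w=(A\mathbf y+a\mathbf v)/(A+a)$ and $\hat{\mathbf y}=$ `Prox`$(\mathbf w,\frac1{3K})$.
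2. Set $\theta=\lambda/(\lambda+M\|\hat{\mathbf y}-\mathbf w\|^2)$.
3. Update
$$\mathbf y\leftarrow\frac{(1-\theta)A\mathbf y+\theta(A+a)\hat{\mathbf y}}{A+\theta a},\qquad\mathbf v\leftarrow\mathbf v+a\lambda(\hat{\mathbf y}-\mathbf w),\qquad A\leftarrow A+\theta a .$$

**Lemma 4.4.** *Suppose $\Phi(\mathbf y_0)-\Phi^*\le1$. With probability $1-\delta$, Algorithm 3 returns $\mathbf y$ with $\Phi(\mathbf y)-\Phi^*\le\frac12$, using $\tilde{\mathcal O}\big((n+\sqrt{L_x})(\sqrt{L_y}+L_2^{2/5})\big)$ queries.*

### 4.3 Convex-Concave and Strongly-Convex-Strongly-Concave Problems

Let $h_\nu=h+\frac\nu2(\|\mathbf x\|^2-\|\mathbf y\|^2)$. We decrease $\nu$ geometrically, so that each stage starts with a small gap.

**Algorithm 4** `MixedHessianMinimax`$(\nu_0)$

Set $\mathbf z=\mathbf 0$, and let $J\ge0$ be the least integer with $2^J\nu_0\ge L_1$. For $\nu=2^J\nu_0,\dots,2\nu_0,\nu_0$, do the following. Then return $\mathbf z$.

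1. Starting from the current $\mathbf y$, apply Algorithm 3 to rescalings of $h_\nu$ a total of $\mathcal O(\log\Gamma)$ times, as specified in Appendix C.5.
2. Approximate the best response $\mathbf x$ to $\mathbf y$ for $h_\nu$, and set $\mathbf z=(\mathbf x,\mathbf y)$.

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2, Algorithm 4 with $\nu_0=\epsilon/(14R^2)$ returns an $\epsilon$-saddle point with probability $1-\delta$. Its number of one-sided queries is*

$$\tilde{\mathcal O}\left(\Big(n+\sqrt{\tfrac{L_xR^2}\epsilon}\Big)\Big(1+\sqrt{\tfrac{L_yR^2}\epsilon}+\Big(\tfrac{L_2R^3}\epsilon\Big)^{2/5}\Big)\right).$$

**Theorem 4.6.** *Suppose in addition that $h$ is $\mu$-strongly convex in $\mathbf x$ and $\mu$-strongly concave in $\mathbf y$. Then a point with $\|\mathbf z-\mathbf z^*\|^2\le\epsilon$ can be found with probability $1-\delta$, with query complexity*

$$\tilde{\mathcal O}\left(\Big(n+\sqrt{L_x/\mu}\Big)\Big(\sqrt{L_y/\mu}+(L_2R/\mu)^{2/5}\Big)\right).$$

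*Remark 4.7.* Up to logarithms, the second factor in each bound counts the evaluations of $\nabla_{\mathbf y}h$ and $\mathbf B$. Its $L_y$ term is Nesterov's rate for the $\mathbf y$ player alone. Its $L_2$ term has the exponent $2/5$ known for optimal methods with full Hessians (see [12]), although neither diagonal block is ever estimated.

## 5 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L_yR^2/\epsilon\ge\kappa_0$, and let $n\ge n_0(\kappa)$ be sufficiently large. Any algorithm that finds an $\epsilon$-saddle point with probability $2/3$ under Assumptions 2.1 and 2.2 makes at least*

$$c\,n\sqrt\kappa/\log^3\kappa$$

*one-sided queries in the worst case. This holds even when $h$ is a concave quadratic in $\mathbf y$ that does not depend on $\mathbf x$.*

For example, take $L_x=L_y=L_1$ and $L_2R\le L_1\kappa^{1/4}$. For large $n$, Theorems 4.5 and 5.1 then show that the query complexity is $\tilde\Theta(n\sqrt{L_1R^2/\epsilon})$.

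The proof uses a spiked random matrix near its detection threshold, following Simchowitz, El Alaoui and Recht [18]. Their queries return vectors. We need a bound for scalar queries, which is larger by a factor of $n$. Related scalar-query lower bounds appear in [4]. We give a direct proof for the case needed here: quadratics, exact values and adaptive randomized algorithms.

## 6 Conclusion

In high dimension, smooth convex-concave optimization with one quantum player has query complexity $\tilde\Theta(n\epsilon^{-1/2})$, where $n$ is the dimension of the classical player. The improvement over $n\epsilon^{-1}$ comes from the mixed Hessian, which costs no more than the classical player's gradient.

Three questions remain open here. We do not show that the $L_2$ term is necessary when it dominates. We do not prove an $\Omega(n\epsilon^{-1})$ lower bound for fully classical algorithms, so for $m=n$ the speedup is relative to the best known classical rate. Finally, Lemma 4.1 uses convexity in $\mathbf x$ for every $\mathbf y\in\mathbb R^n$, and constrained problems would need another argument.

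## A Auxiliary Lemmas

**Lemma A.1.** *If $b\ge0$ on $\mathbb R^n$ and $\nabla b$ is $\ell$-Lipschitz, then $|b(\mathbf c+\mathbf s)-b(\mathbf c)|\le\frac14b(\mathbf c)+\frac52\ell\|\mathbf s\|^2$.*

*Proof.* We may assume $\ell>0$. Since $0\le b(\mathbf c-\nabla b(\mathbf c)/\ell)\le b(\mathbf c)-\|\nabla b(\mathbf c)\|^2/(2\ell)$, we have

$$|b(\mathbf c+\mathbf s)-b(\mathbf c)|\le\sqrt{2\ell b(\mathbf c)}\,\|\mathbf s\|+\tfrac\ell2\|\mathbf s\|^2 .$$

The first term is at most $\frac14b(\mathbf c)+2\ell\|\mathbf s\|^2$. □

**Lemma A.2.** *Let $\omega(\mathbf p)=\frac\lambda2\|\mathbf p\|^2+\frac M4\|\mathbf p\|^4$ and $\chi(\mathbf s)=(\lambda+M\|\mathbf p\|^2)\|\mathbf s\|^2+M\|\mathbf s\|^4$. Then*

$$\tfrac1{14}\chi(\mathbf s)\le\omega(\mathbf p+\mathbf s)-\omega(\mathbf p)-\langle\nabla\omega(\mathbf p),\mathbf s\rangle\le\tfrac52\chi(\mathbf s).$$

*Proof.* The middle expression equals $\frac\lambda2\|\mathbf s\|^2+MI$, where

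$$I=\tfrac12\|\mathbf p\|^2\|\mathbf s\|^2+\big(\langle\mathbf p,\mathbf s\rangle+\tfrac12\|\mathbf s\|^2\big)^2 .$$

The upper bound follows from $I\le\frac52\|\mathbf p\|^2\|\mathbf s\|^2+\frac12\|\mathbf s\|^4$. For the lower bound, we have $I\ge\frac12\|\mathbf p\|^2\|\mathbf s\|^2$ and

$$I\ge\min_{t\in\mathbb R}\big\{\tfrac12t^2+(t+\tfrac12\|\mathbf s\|^2)^2\big\}=\tfrac1{12}\|\mathbf s\|^4 .$$

Average these two inequalities with weights $\frac17$ and $\frac67$. □

**Lemma A.3** ([19, Proposition 4]). *Let $\psi=\psi_1+\psi_2$, where $\psi_1$ is $L$-smooth and $\sigma$-strongly convex with $L>\sigma$, and $\psi_2$ is closed and convex. Put $\varrho=1-\sqrt{\sigma/L}$. With exact proximal steps and errors at most $\eta$ in $\nabla\psi_1$, the accelerated proximal gradient method satisfies*

$$\psi(\mathbf x_k)-\min\psi\le\varrho^k\Big(\sqrt{2(\psi(\mathbf x_0)-\min\psi)}+\eta\sqrt{2/\sigma}\sum_{i=1}^k\varrho^{-i/2}\Big)^2 .$$

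In particular, suppose $L$, $1/\sigma$ and the initial gap are polynomial. Then $\mathcal O(\sqrt{L/\sigma}\log\Gamma)$ gradients of inverse-polynomial accuracy locate the minimizer to any prescribed inverse-polynomial distance.

**Lemma A.4** (see [20]). *Let $\mathbf G\in\mathbb R^{k\times k}$ and $\mathbf u,\mathbf v\in\mathbb R^k$ have independent standard Gaussian entries, and fix $\vartheta>1$. As $k\to\infty$, in probability,*

$$\|\mathbf G\|/\sqrt k\to2,\qquad\big\|\mathbf G+\vartheta\mathbf u\mathbf v^\top/\sqrt k\big\|/\sqrt k\to\vartheta+1/\vartheta .$$

## B The Proof of Section 3

### B.1 The Proof of Lemma 3.1

We use [1, Lemma 3.2]. For a Lipschitz and $L$-smooth function on $\mathbb R^m$, given to accuracy $\epsilon_0$, it estimates the gradient within $1500m\sqrt{L\epsilon_0}$, with probability $1-\delta$, using $\mathcal O(\log(m/\delta))$ queries.

Apply it at $\boldsymbol\xi=\mathbf 0$ to the function

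$$\boldsymbol\xi\mapsto h\big(\mathbf x+\boldsymbol\xi/\sqrt{1+\|\boldsymbol\xi\|^2},\ \mathbf y\big).$$

This function is globally Lipschitz and smooth, with polynomial constants. Its gradient at $\mathbf 0$ is $\nabla_{\mathbf x}h(\mathbf x,\mathbf y)$, and each evaluation uses one call to $\mathbf U_{h,\mathbf y}$. □

### B.2 The Proof of Lemma 3.2

Run Algorithm 1 at $\tilde{\mathbf x}$, where $\|\tilde{\mathbf x}-\mathbf x\|\le\eta$, with gradient accuracy $\eta$. Each $\mathbf g_j$ is then within $(1+L_1)\eta$ of $\nabla_{\mathbf x}h(\mathbf x,\mathbf y_j)$.

By (2), each returned column has error at most $L_2\tau/2+2(1+L_1)\eta/\tau$. Each entry of the returned vector has error at most $L_y\tau/2+2\epsilon_0/\tau+L_1\eta$. The errors in norm are at most $\sqrt n$ times larger.

Choose $\tau$ first, and then $\eta$ and $\epsilon_0$, all inverse-polynomial. A union bound over the $n+1$ estimates completes the proof. □

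## C The Proof of Section 4

The algorithms make polynomially many calls to the estimators. We divide $\delta$ among these calls and assume throughout that all of them succeed.

### C.1 The Proof of Lemma 4.1

Fix $\boldsymbol\xi$ and define

$$b(\mathbf y)=h(\mathbf x_c+\boldsymbol\xi,\mathbf y)-h(\mathbf x_c,\mathbf y)-\langle\nabla_{\mathbf x}h(\mathbf x_c,\mathbf y),\boldsymbol\xi\rangle .$$

Convexity in $\mathbf x$ gives $b\ge0$ on $\mathbb R^n$. Since $\nabla_{\mathbf x}h(\mathbf x_c,\mathbf c)=\mathbf 0$, we have $b(\mathbf c)=q(\boldsymbol\xi)\ge\frac12\|\boldsymbol\xi\|^2$. Furthermore,

$$\nabla b(\mathbf y)=\int_0^1\big(\mathbf B(\mathbf x_c+t\boldsymbol\xi,\mathbf y)-\mathbf B(\mathbf x_c,\mathbf y)\big)^\top\boldsymbol\xi\,dt ,$$

which is $2L_2\|\boldsymbol\xi\|$-Lipschitz by (2). Now write

$$h(\mathbf x_c+\boldsymbol\xi,\mathbf c+\mathbf s)=h(\mathbf x_c,\mathbf c+\mathbf s)+\langle\nabla_{\mathbf x}h(\mathbf x_c,\mathbf c+\mathbf s),\boldsymbol\xi\rangle+b(\mathbf c+\mathbf s).$$

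We bound the three terms by smoothness in $\mathbf y$, by (2), and by Lemma A.1, respectively:

$$\begin{aligned}
|h(\mathbf x_c,\mathbf c+\mathbf s)-h(\mathbf x_c,\mathbf c)-\langle\mathbf r,\mathbf s\rangle|&\le\tfrac{L_y}2\|\mathbf s\|^2,\\
|\langle\nabla_{\mathbf x}h(\mathbf x_c,\mathbf c+\mathbf s)-\mathbf B\mathbf s,\boldsymbol\xi\rangle|&\le\tfrac{L_2}2\|\boldsymbol\xi\|\|\mathbf s\|^2,\\
|b(\mathbf c+\mathbf s)-q(\boldsymbol\xi)|&\le\tfrac14q(\boldsymbol\xi)+5L_2\|\boldsymbol\xi\|\|\mathbf s\|^2 .
\end{aligned}$$

The claim follows by adding these bounds and using

$$6L_2\|\boldsymbol\xi\|\|\mathbf s\|^2\le\tfrac18\|\boldsymbol\xi\|^2+72L_2^2\|\mathbf s\|^4\le\tfrac14q(\boldsymbol\xi)+72L_2^2\|\mathbf s\|^4 .\qquad\square$$

### C.2 The Proof of Lemma 4.2

The Bregman divergence of $\Phi$ at $\mathbf c$ is

$$D(\mathbf s):=\Phi(\mathbf c+\mathbf s)-\Phi(\mathbf c)+\langle\mathbf r,\mathbf s\rangle=\max_{\boldsymbol\xi}\big\{h(\mathbf x_c,\mathbf c)+\langle\mathbf r,\mathbf s\rangle-h(\mathbf x_c+\boldsymbol\xi,\mathbf c+\mathbf s)\big\}.$$

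Since $\max_{\boldsymbol\xi}\{-\langle\boldsymbol\xi,\mathbf B\mathbf s\rangle-\frac32q(\boldsymbol\xi)\}=3\varphi(\mathbf s/3)$, Lemma 4.1 gives

$$3\varphi(\mathbf s/3)-e(\mathbf s)\le D(\mathbf s)\le\varphi(\mathbf s)+e(\mathbf s).$$

The choice of $\lambda$ and $M$ ensures $e\le\chi/28$. Adding Lemma A.2 with $\mathbf p=\mathbf c-\mathbf w$, we obtain

$$\langle\mathbf g,\mathbf s\rangle+3\varphi(\mathbf s/3)+\tfrac1{28}\chi(\mathbf s)\le P(\mathbf c+\mathbf s)-P(\mathbf c)\le U(\mathbf s).\tag{4}$$

Let $\tau=1/84$. The function $\varphi$ is convex with $\varphi(\mathbf 0)=0$, so $\varphi(\tau\mathbf s)\le3\tau\varphi(\mathbf s/3)$. Also, $3\chi(\tau\mathbf s)\le3\tau^2\chi(\mathbf s)=\frac\tau{28}\chi(\mathbf s)$. The left inequality in (4) therefore gives

$$U(\tau\mathbf s)\le\tau\big(P(\mathbf c+\mathbf s)-P(\mathbf c)\big).$$

Choose $\mathbf s$ so that $\mathbf c+\mathbf s$ minimizes $P$. By the right inequality in (4),

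$$P(\mathbf c+\mathbf s^\circ)-P(\mathbf c)\le U(\mathbf s^\circ)\le U(\tau\mathbf s)\le-\tau\big(P(\mathbf c)-\min P\big).\qquad\square$$

### C.3 The Proof of Lemma 4.3

Let $\mathcal K=\{P\le P(\mathbf w)+1\}$. On $\mathcal K$ we have $\frac\lambda2\|\mathbf c-\mathbf w\|^2\le\Phi(\mathbf w)-\Phi^*+1$, which is polynomial. Hence $P$ and $\nabla P$ have polynomial Lipschitz constants on the unit neighborhood of $\mathcal K$.

Consider one iteration from $\mathbf c\in\mathcal K$. By Lemmas A.3, 3.1 and 3.2, Steps 1 and 2 give $\mathbf x_c$, $\mathbf g$ and $\mathbf B$ to any inverse-polynomial accuracy $\eta_1$. They use $\tilde{\mathcal O}(\sqrt{L_x}+n)$ queries.

We next check that (3) is stable under these errors. Since $3\chi$ is $6\lambda$-strongly convex, $\nabla\Psi$ is $1$-Lipschitz. Moreover, $\Psi\ge\Psi(\mathbf 0)=0$. Comparing $\mathbf x^\circ$ with $\mathbf x_c$ in (3) gives

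$$\tfrac14\|\mathbf x^\circ-\mathbf x_c\|^2\le\Psi(-\mathbf g)\le\tfrac12\|\mathbf g\|^2 ,$$

so $\mathbf x^\circ$ has polynomial norm. Substituting the estimates into (3) therefore changes the gradient of its objective at $\mathbf x^\circ$ by at most $\Gamma^{\mathcal O(1)}\eta_1$. The perturbed objective is $\frac12$-strongly convex, so its minimizer is within $\Gamma^{\mathcal O(1)}\eta_1$ of $\mathbf x^\circ$.

The second term of the perturbed objective is known, and its proximal steps use no queries. By Lemma A.3, Step 3 thus finds $\mathbf x^\circ$, and hence $\mathbf s^\circ$, to any inverse-polynomial accuracy with $\tilde{\mathcal O}(\sqrt{L_x})$ queries.

By Lemma 4.2, the gaps $\pi_j=P(\mathbf c_j)-\min P$ of the iterates satisfy $\pi_{j+1}\le\frac{83}{84}\pi_j+\eta_2$, for any prescribed inverse-polynomial $\eta_2\le1/84$. Hence

$$\pi_j\le(83/84)^j\pi_0+84\eta_2 .$$

This also shows, by induction, that the iterates stay in $\mathcal K$. Finally, strong convexity and the Lipschitz bound on $\nabla P$ give $\|\nabla P(\mathbf c_j)\|\le\Gamma^{\mathcal O(1)}\sqrt{\pi_j}$. A small enough $\eta_2$ and $\mathcal O(\log(\Gamma/\eta))$ iterations therefore suffice. □

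### C.4 The Proof of Lemma 4.4

Define the potential

$$E=A(\Phi(\mathbf y)-\Phi^*)+\tfrac12\|\mathbf v-\mathbf y^*\|^2 .$$

Initially $E\le2$, by strong convexity. Consider an iteration that starts with $E\le3$. Then $\mathbf y$, $\mathbf v$ and $\mathbf w$ are within $\sqrt6$ of $\mathbf y^*$, so Lemma 4.3 applies. With $t=\|\hat{\mathbf y}-\mathbf w\|$ and $\eta=1/(3K)$, it gives

$$\|\theta\nabla\Phi(\hat{\mathbf y})+\lambda(\hat{\mathbf y}-\mathbf w)\|\le\eta .$$

Primes denote updated values. Using convexity of $\Phi$ twice, and then $1\le A+a\le7$,

$$\begin{aligned}
A'(\Phi(\mathbf y')-\Phi^*)-A(\Phi(\mathbf y)-\Phi^*)
&\le\theta\big[(A+a)\Phi(\hat{\mathbf y})-A\Phi(\mathbf y)-a\Phi^*\big]\\
&\le\theta\big\langle\nabla\Phi(\hat{\mathbf y}),(A+a)(\hat{\mathbf y}-\mathbf w)+a(\mathbf v-\mathbf y^*)\big\rangle\\
&\le-\lambda t^2-a\lambda\langle\hat{\mathbf y}-\mathbf w,\mathbf v-\mathbf y^*\rangle+\eta(7t+\sqrt6).
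\end{aligned}$$

Since $a^2\lambda=1$, we also have

$$\tfrac12\|\mathbf v'-\mathbf y^*\|^2-\tfrac12\|\mathbf v-\mathbf y^*\|^2=a\lambda\langle\hat{\mathbf y}-\mathbf w,\mathbf v-\mathbf y^*\rangle+\tfrac\lambda2t^2 .$$

Add these two relations and use $7\eta t\le\frac\lambda4t^2+49\eta^2/\lambda\le\frac\lambda4t^2+\frac\eta2$. This yields

$$E'\le E-\tfrac\lambda4t^2+3\eta .$$

By induction, $E\le3$ throughout, and $\sum t^2\le12/\lambda$.

At most $12M/\lambda^2\le12\sqrt\lambda$ iterations can have $Mt^2>\lambda$. Every other iteration has $\theta\ge\frac12$ and increases $A$ by at least $1/(2\sqrt\lambda)$. Thus $A$ reaches $6$ within $K$ iterations, and then $\Phi(\mathbf y)-\Phi^*\le3/6$. The query bound follows from Lemma 4.3 and $K=\mathcal O(\sqrt{L_y}+L_2^{2/5})$. □

### C.5 The Proof of Theorems 4.5 and 4.6

*Restarting.* Suppose $h$ has strong convexity and concavity modulus $\mu$, and $\Phi(\mathbf y_0)-\Phi^*\le\Delta$. The function $h(\sqrt{\Delta/\mu}\,\mathbf z)/\Delta$ has modulus $1$ and initial gap at most $1$. Its constants are $L_x/\mu$, $L_y/\mu$ and $L_2\Delta^{1/2}\mu^{-3/2}$. Lemma 4.4 therefore halves the bound $\Delta$ with

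$$\tilde{\mathcal O}\Big(\big(n+\sqrt{L_x/\mu}\big)\big(\sqrt{L_y/\mu}+(L_2^2\Delta/\mu^3)^{1/5}\big)\Big)\tag{5}$$

queries. Repeat this $\mathcal O(\log\Gamma)$ times and then approximate $\mathbf x(\mathbf y)$. We have

$$\|\nabla h(\mathbf x(\mathbf y),\mathbf y)\|^2=\|\nabla\Phi(\mathbf y)\|^2\le2(L_1+L_1^2/\mu)(\Phi(\mathbf y)-\Phi^*).$$

So any inverse-polynomial gradient norm is reached at total cost (5). In the applications below, all scaling factors and their reciprocals are polynomial.

*Continuation.* The operator $(\nabla_{\mathbf x}h,-\nabla_{\mathbf y}h)$ is monotone. It equals $-\nu\mathbf z_\nu$ at the saddle point $\mathbf z_\nu$ of $h_\nu$. Hence $\langle\mathbf z_\nu,\mathbf z_\nu-\mathbf z^*\rangle\le0$, and so $\|\mathbf z_\nu\|\le R$.

We claim that stage $\nu$ starts with $\|\nabla h_\nu(\mathbf z)\|\le\frac52\nu R$. This holds in the first stage because $\|\nabla h(\mathbf 0)\|\le L_1R$.

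Given the claim, strong convexity and concavity bound the duality gap of $h_\nu$ at $\mathbf z$ by $\|\nabla h_\nu(\mathbf z)\|^2/(2\nu)\le4\nu R^2$. We may therefore use the restart scheme for $h_\nu$ with $\mu=\nu$ and $\Delta=4\nu R^2$, and reach $\|\nabla h_\nu(\mathbf z)\|\le\frac12\nu R$. Strong monotonicity then gives $\|\mathbf z-\mathbf z_\nu\|\le R/2$, so $\|\mathbf z\|\le\frac32R$. It follows that

$$\|\nabla h_{\nu/2}(\mathbf z)\|\le\tfrac12\nu R+\tfrac34\nu R=\tfrac52\cdot\tfrac\nu2R ,$$

which is the claim for the next stage.

The function $h_\nu$ has constants $L_x+\nu$, $L_y+\nu$ and $L_2$. Summing (5) over the stages, the total cost is

$$\tilde{\mathcal O}\Big(\big(n+\sqrt{L_x/\nu_0}\big)\big(1+\sqrt{L_y/\nu_0}+(L_2R/\nu_0)^{2/5}\big)\Big).$$

The output satisfies $\|\nabla h(\mathbf z)\|\le2\nu_0R$ and $\|\mathbf z-\mathbf z^*\|\le\frac52R$.

*Theorem 4.5.* Convexity and concavity give

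$$\mathrm{Gap}(\mathbf z)\le\|\nabla h(\mathbf z)\|\big(\|\mathbf z-\mathbf z^*\|+3\sqrt2R\big)\le14\nu_0R^2=\epsilon .$$

*Theorem 4.6.* Run Algorithm 4 with $\nu_0=\mu$. Its output has duality gap at most $(2\mu R)^2/(2\mu)=2\mu R^2$ for $h$. Apply the restart scheme to $h$ with $\Delta=2\mu R^2$ to reach $\|\nabla h(\mathbf z)\|\le\mu\sqrt\epsilon$. Strong monotonicity gives $\|\mathbf z-\mathbf z^*\|^2\le\epsilon$. □

## D The Proof of Section 5

Let $0<\gamma\le0.4$ and $\vartheta=1+\gamma$. With $\mathbf G,\mathbf u,\mathbf v$ as in Lemma A.4, set

$$\mathbf W=\mathbf G+\vartheta\mathbf u\mathbf v^\top/\sqrt k,\qquad\boldsymbol\psi=(\mathbf u,\mathbf v)/\sqrt{2k},\qquad\hat{\boldsymbol\psi}=\gamma^2\boldsymbol\psi+\boldsymbol\zeta/\sqrt{2k},$$

where $\boldsymbol\zeta\in\mathbb R^{2k}$ is an independent standard Gaussian vector.

**Lemma D.1.** *Suppose a randomized algorithm sees $\hat{\boldsymbol\psi}$, makes $T\le k/\gamma$ adaptive exact measurements $\langle\mathbf C_t,\mathbf W\rangle$, and outputs a unit vector $\mathbf w$. If $k$ is large enough in terms of $\gamma$, then $\mathbb E\langle\mathbf w,\boldsymbol\psi\rangle^2\le C\gamma^3$ for an absolute constant $C$.*

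*Proof.* Fix the algorithm's random seed. By Gram–Schmidt, we may assume that the $\mathbf C_t$ are orthonormal in the Frobenius inner product. The $t$-th answer is then $\vartheta\mathbf u^\top\mathbf C_t\mathbf v/\sqrt k$ plus a fresh standard Gaussian. Let $\mathcal F_t$ consist of $\hat{\boldsymbol\psi}$ and the first $t$ answers.

Given $\mathbf v$ and $\mathcal F_t$, the vector $\mathbf u$ is Gaussian, with some mean $\mathbf a_t$ and covariance $\boldsymbol\Sigma_t\preceq\mathbf I$. Likewise, given $\mathbf u$ and $\mathcal F_t$, the vector $\mathbf v$ is Gaussian, with some mean $\mathbf b_t$ and covariance at most $\mathbf I$. Each sequence of means is a martingale in its own filtration. Define

$$N_t=\mathbb E\big(\|\mathbf a_t\|^2+\|\mathbf b_t\|^2\big),\qquad X_t=\frac1k\sum_{i\le t}\mathbb E\big(\|\mathbf C_i^\top\mathbf a_{i-1}\|^2+\|\mathbf C_i\mathbf b_{i-1}\|^2\big).$$

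Initially $N_0\le2\gamma^4k$.

*Step 1: bounding the growth of $N$.* Put $\mathbf p=\vartheta\mathbf C_i\mathbf v/\sqrt k$. By Gaussian conditioning, the conditional expectation of $\|\mathbf a_i-\mathbf a_{i-1}\|^2$ is

$$\frac{\|\boldsymbol\Sigma_{i-1}\mathbf p\|^2}{1+\mathbf p^\top\boldsymbol\Sigma_{i-1}\mathbf p}\le\|\mathbf p\|^2 .$$

Conditioning on $\mathbf u$ and $\mathcal F_{i-1}$ gives $\mathbb E\|\mathbf C_i\mathbf v\|^2\le\mathbb E\|\mathbf C_i\mathbf b_{i-1}\|^2+1$. The symmetric bounds hold for $\mathbf b_i$. Since martingale increments are orthogonal, for $t\le t'$ we get

$$N_{t'}-N_t\le\vartheta^2\big(X_{t'}-X_t+2(t'-t)/k\big).\tag{6}$$

Applying (6) between times $0$ and $t$, and using $1-\vartheta^{-2}\le2\gamma$, gives

$$N_t-X_t\le2\gamma N_t+N_0+2/\gamma .\tag{7}$$

*Step 2: bounding the growth of $X$.* Bessel's inequality, applied to the $k$ matrices $\mathbf e_j\mathbf b_t^\top$, gives $\sum_{i\le T}\|\mathbf C_i\mathbf b_t\|^2\le k\|\mathbf b_t\|^2$. For $i\le t$, Jensen's inequality gives $\mathbb E\|\mathbf C_i\mathbf b_t\|^2\ge\mathbb E\|\mathbf C_i\mathbf b_{i-1}\|^2$, because $\mathbf C_i$ is determined by $\mathcal F_{i-1}$. The same holds for $\mathbf a_t$, so

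$$\frac1k\sum_{t<i\le t'}\mathbb E\big(\|\mathbf C_i^\top\mathbf a_t\|^2+\|\mathbf C_i\mathbf b_t\|^2\big)\le N_t-X_t .$$

For $i>t$, write $\mathbf b_{i-1}=\mathbf b_t+(\mathbf b_{i-1}-\mathbf b_t)$, and similarly for $\mathbf a_{i-1}$. Since $\|\mathbf C_i\|\le1$, we obtain

$$X_{t'}-X_t\le2(N_t-X_t)+\frac{2(t'-t)}k(N_{t'}-N_t).\tag{8}$$

*Step 3: iterating over blocks.* Suppose $t'-t\le k/8$. Substituting (8) into (6) and using $\vartheta^2\le2$ gives $N_{t'}-N_t\le8(N_t-X_t)+1$. By (7),

$$N_{t'}\le(1+16\gamma)N_t+8N_0+17/\gamma .$$

For large $k$, at most $9/\gamma$ such blocks cover all the measurements. Hence $N_T=\mathcal O(\gamma^3k+\gamma^{-2})$.

Finally, write $\mathbf w=(\mathbf w',\mathbf w'')$. Since $\mathbf w$ is determined by $\mathcal F_T$, we have $\mathbb E\langle\mathbf w',\mathbf u\rangle^2\le\mathbb E\|\mathbf a_T\|^2+1$, and similarly for $\mathbf w''$. Therefore $\mathbb E\langle\mathbf w,\boldsymbol\psi\rangle^2\le(N_T+2)/k=\mathcal O(\gamma^3)$ for large $k$. □

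### D.1 The Proof of Theorem 5.1

If $h$ does not depend on $\mathbf x$, one exact value at the classical point $\mathbf y$ determines a valid oracle $\mathbf U_{h,\mathbf y}$. Since computation is free, an algorithm with $Q$ one-sided queries can be simulated by a classical randomized algorithm with $Q$ exact values. We show that a small $Q$ would contradict Lemma D.1.

Let $\gamma=10/\sqrt\kappa$ and $g=\gamma^2/\vartheta$, so that $\vartheta+1/\vartheta=2+g$ and $g\kappa\ge50$. Take $n=2k$; for odd $n$, add an unused coordinate. Define

$$\mathbf S=\frac1{\sqrt k}\begin{pmatrix}\mathbf 0&\mathbf W\\\mathbf W^\top&\mathbf 0\end{pmatrix},\qquad\mathbf A=(2+2g)\mathbf I-\mathbf S ,$$

and let $\mathbf S_0$ be defined like $\mathbf S$, with $\mathbf G$ in place of $\mathbf W$. Then $\mathbf S\preceq\mathbf S_0+\vartheta\boldsymbol\psi\boldsymbol\psi^\top$.

*The spectrum.* By Lemma A.4, with probability tending to one, $\|\mathbf S_0\|\le2+0.1g$ and $|\lambda_{\max}(\mathbf S)-2-g|\le0.1g$. On this event the smallest eigenvalue of $\mathbf A$ lies in $[0.9g,1.1g]$. By interlacing, the others lie in $[1.9g,5]$. Moreover, every unit vector $\mathbf w$ satisfies

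$$\mathbf w^\top\mathbf S\mathbf w\ge2+g/2\quad\Longrightarrow\quad\langle\mathbf w,\boldsymbol\psi\rangle^2\ge0.4g/\vartheta\ge\gamma^2/5 .\tag{9}$$

In particular, (9) applies to the top unit eigenvector $\mathbf w_1$ of $\mathbf S$. Since $\boldsymbol\zeta$ is independent of $\mathbf w_1$, we also have $|\langle\hat{\boldsymbol\psi},\mathbf w_1\rangle|\ge\gamma^3/3$ and $\|\hat{\boldsymbol\psi}\|\le2$ with probability tending to one. Choose $k$ so large that all these events hold together with probability $0.9$.

*Solving linear systems.* For a known vector $\mathbf b$, let $\phi(\mathbf y)=\langle\mathbf b,\mathbf y\rangle-\frac12\mathbf y^\top\mathbf A\mathbf y$. Each value of $\phi$ requires one linear measurement of $\mathbf W$. Suppose we know $\mathbf y_0$ and $r$ with $\|\mathbf y_0-\mathbf A^{-1}\mathbf b\|\le r$. Then

$$h(\mathbf x,\mathbf y)=\frac{L_yR^2}{5r^2}\,\phi\Big(\mathbf y_0+\frac rR\mathbf y\Big)$$

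satisfies Assumptions 2.1 and 2.2. An $\epsilon$-saddle point of $h$ gives a point $\hat{\mathbf y}$ with $\max\phi-\phi(\hat{\mathbf y})\le5r^2/\kappa$. Therefore

$$\|\hat{\mathbf y}-\mathbf A^{-1}\mathbf b\|^2\le\frac{10r^2}{0.9g\kappa}\le\frac{r^2}4 .$$

Running the algorithm $\mathcal O(\log\kappa)$ times and keeping the largest value of $\phi$ reduces the failure probability to $1/\kappa$. Starting from $\mathbf y_0=\mathbf 0$ and $r=2\|\mathbf b\|/g$, a further $\mathcal O(\log\kappa)$ such halvings give $\mathbf A^{-1}\mathbf b$ within $\gamma^{C'}\|\mathbf b\|$, for any fixed $C'$.

*Finding the spike.* Apply $g\mathbf A^{-1}$ to $\hat{\boldsymbol\psi}$ a total of $\mathcal O(\log\kappa)$ times. Each exact application shrinks the other components, relative to the component along $\mathbf w_1$, by a factor of at most $1.1/1.9$. The normalized result is therefore within $\gamma^2/2$ of $\pm\mathbf w_1$.

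The operator $g\mathbf A^{-1}$ has norm at most $2$, and its eigenvalue along $\mathbf w_1$ is at least $\frac12$. Errors in the solves are thus amplified by only $\gamma^{-\mathcal O(1)}$. For large $C'$, the computed unit vector $\mathbf w$ is within $\gamma^2$ of $\pm\mathbf w_1$. When $\kappa_0$ is large, this implies

$$\mathbf w^\top\mathbf S\mathbf w\ge2+0.9g-5\gamma^4\ge2+g/2 .$$

The whole procedure uses $\mathcal O((Q+1)\log^3\kappa)$ measurements and succeeds with probability at least $0.8$. By (9), it achieves $\mathbb E\langle\mathbf w,\boldsymbol\psi\rangle^2\ge0.16\gamma^2$, which exceeds $C\gamma^3$ when $\kappa_0$ is large. Lemma D.1 then forces it to use more than $k/\gamma=\Omega(n\sqrt\kappa)$ measurements. Hence $Q=\Omega(n\sqrt\kappa/\log^3\kappa)$. □
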